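\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[authoryear]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\numberwithin{equation}{section}

\begin{document}

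\title{Change point analysis of second order characteristics in time series with an endogenous trend}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests for a change in the variance or correlation of a non-stationary time series usually treat the unknown trend as deterministic. For independent errors, a trend of smoothness $1/4$ then permits the detection of variance changes at the parametric rate. This paper determines what can be detected if the trend may react to past shocks in an arbitrary way.

We consider martingale difference errors, one change point away from the ends of the sample, and a predictable trend in a local Sobolev ball of known order $\beta<1/2$ and known radius. The detection boundary for a change in the variance is of order $n^{-2\beta/(2\beta+1)}$, so that feedback moves the critical smoothness from $1/4$ to $1/2$. We find the exact constant in closed form, for the classical hypothesis and for the hypothesis of a non-relevant change. Its formula changes at $\beta=1/3$. Above the boundary a test based on the empirical variogram is uniformly consistent. Below it there are Gaussian models under the two hypotheses with identical distributions. The same test attains a smaller sharp boundary against alternatives with a smooth trend. For autoregressive errors of bounded order the results carry over to the innovation variance, whereas the boundary for a change in a correlation is of the larger order $n^{-\beta}$.
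\end{abstract}

\section{Introduction}

The classical tests for a break in the variance of a time series, such as those of \cite{IT94} and \cite{AHHR09}, are calibrated under stationarity. \cite{DWZ15,DWZ19} objected that a hypothesis about one parameter gives no reason for the other parameters to be constant. Building on \cite{Z13}, they constructed CUSUM tests for the variance and the correlations in the model
\begin{equation}\label{model}
Y_i=\mu_i+e_i,\qquad i=1,\dots,n,
\end{equation}
with an unknown smooth trend $\mu_i=\mu(i/n)$. A central step in their work is to show that the estimation of the trend has no first order effect. Related procedures are given by \cite{GSDR19} and \cite{M23}, and \cite{HM26} discuss the recent literature on change point tests under non-stationarity. For independent errors the influence of a rough trend is also well understood. \cite{HC89} worked with residuals, which leads to an error of order $n^{-2\beta/(2\beta+1)}$ for a trend of smoothness $\beta$. \cite{WBCL08} showed that this is not optimal: differences reduce the error to $n^{-2\beta}$, which is negligible for $\beta>1/4$. The same term governs tests for a constant variance [see \cite{KK25}].

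In all of this work the trend is deterministic, and therefore cannot react to the errors. This is a substantial restriction. The level of a production process is adjusted after disturbances, and the trend of an economic series is moved by the shocks that cause its short term fluctuations. If a conclusion about the variance is not to depend on the behavior of the mean, one has to know how large an apparent change such a reaction can produce. We therefore only require that $\mu_i$ is determined before $e_i$ is drawn, and that the path of the trend is not too rough. The mechanism may be nonlinear, random and time varying. Writing $v_1$ and $v_2$ for the error variance before and after an unknown change point, we consider the hypotheses
\begin{equation}\label{hyp}
H_0:\ \Delta:=|v_2-v_1|\le\delta\qquad\text{versus}\qquad H_1:\ \Delta>\delta .
\end{equation}
The choice $\delta=0$ gives the classical problem, and $\delta>0$ gives the problem of a relevant change in the sense of \cite{DW16}.

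The present paper gives the exact detection boundary for \eqref{hyp}. Suppose that the errors are martingale differences, that the change point is bounded away from the ends of the sample, and that the trend lies in a local Sobolev ball of known order $\beta\in(0,1/2)$ and radius $L$. Define
\begin{equation}\label{rho}
\rho_n(v)=L^{\frac{2}{2\beta+1}}\Big(\frac{2v}{n}\Big)^{\frac{2\beta}{2\beta+1}}
\end{equation}
and
\begin{equation}\label{AB}
A_\beta=\begin{cases}1,&\beta\le 1/3,\\[1mm]
\{4\cos(\pi\beta)(1-\cos(\pi\beta))\}^{\frac1{2\beta+1}},&\beta>1/3,\end{cases}
\qquad\quad B_\beta=\{\cos(\pi\beta)\}^{\frac1{2\beta+1}} .
\end{equation}
We show that the minimax boundary for $\Delta-\delta$ is $A_\beta\{\rho_n(v_1)+\rho_n(v_2)\}$. If the level has to be kept under feedback, but power is only required for smooth trends, the boundary is $B_\beta\rho_n(v_1\vee v_2)$. One test attains both. In particular the improvement obtained by differencing is lost completely under feedback, and the rate of the residual approach becomes optimal. For $\beta=1/4$ the smallest detectable change grows from the order $n^{-1/2}$ to $n^{-1/3}$.

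Several of our tools come from other fields. It is well known that a decomposition into correlated trend and noise components need not be identified [see \cite{Q92} and \cite{MNZ03}], and that Blaschke factors generate different moving average representations of the same process [see \cite{LR94}]. Maximizing the prediction error of \eqref{model} under a quadratic constraint on the trend is the variational problem of Gaussian feedback capacity [see \cite{CP89} and \cite{K10}]. For $\beta\le1/3$ one of our two least favorable trends corresponds to the linear coding scheme of \cite{B69}. The reduction of a statistical problem to the diameter of a set of indistinguishable parameters follows the idea of optimal recovery [see \cite{D94}], and variograms at many lags were used for variance estimation by \cite{TW05}. Our contribution consists of the solution of the extremal problem for two competing decompositions, which yields \eqref{AB}, and of the proof that no nonlinear, non-Gaussian or non-stationary feedback does more harm. To our knowledge even the rate in \eqref{rho} has not been established for this problem before.

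The model is introduced in Section \ref{sec2}. Section \ref{sec3} contains the results for the variance. In Section \ref{sec4} we consider autoregressive errors and show that feedback affects the innovation variance and the correlations at different rates. We do not treat the general piecewise locally stationary errors of \cite{DWZ15}, and all results are asymptotic. Proofs are deferred to Sections \ref{sec5} and \ref{sec6}.

\section{Time series with an endogenous trend}\label{sec2}

We begin with some notation. An interval is a set of consecutive integers. For sequences, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the inner product and the norm of $\ell^2(\Z)$. The shift is defined by $(Sx)_i=x_{i+1}$, and $\nabla_l=S^l-1$. The letters $c$ and $C$ stand for positive constants which may change from line to line. We put $\gamma=2\beta+1$ and $c_\beta=\Gamma(\gamma)\sin(\pi\beta)/\pi$, so that
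\begin{equation}\label{cbeta}
2c_\beta\int_0^\infty(1-\cos\omega h)\,h^{-\gamma}\,dh=|\omega|^{2\beta}\qquad(0<\beta<1).
\end{equation}

\begin{definition}
The \emph{energy} of order $\beta$ of the trend on an interval $I\subset\{1,\dots,n\}$ is
\[
\EE_I(\mu)=\frac{c_\beta\, n^{2\beta}}{|I|}\sum_{i,j\in I,\ i<j}\frac{(\mu_j-\mu_i)^2}{(j-i)^{\gamma}} .
\]
\end{definition}

For $\mu_i=\mu(i/n)$ this is a Riemann sum for the squared Sobolev--Slobodeckij seminorm per unit of time. By \eqref{cbeta} it is normalized like the mean square of the derivative of order $\beta$.

Fix $L>0$, $t_0\in(0,1/2)$, a range $\VV=[v_-,v_+]\subset(0,\infty)$ with $v_-<v_+$, and a constant $K\ge 3v_+^2$. We consider model \eqref{model} with a filtration $(\FF_i)_{i\in\Z}$ under the following conditions.
\begin{description}
\item (A1) The error $e_i$ is $\FF_i$-measurable, $\E(e_i|\FF_{i-1})=0$ and $\E(e_i^4|\FF_{i-1})\le K$. Moreover, $\Var(\sum_{i\in I}e_i^2)\le K|I|$ for every interval $I$.
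\item (A2) There are $t\in[t_0,1-t_0]$ and $v_1,v_2\in\VV$ such that $\Var(e_i)=v_1$ for $i\le\lfloor nt\rfloor$ and $\Var(e_i)=v_2$ for $i>\lfloor nt\rfloor$.
\item (A3) The trend $\mu_i$ is $\FF_{i-1}$-measurable. With probability at least $1-1/n$ we have $\EE_I(\mu)\le L^2$ for all intervals $I\subset\{1,\dots,n\}$ with $|I|\ge n/\log n$.
\end{description}
The class of all such models is denoted by $\PP_n$. We also fix $\beta'\in(\beta,1]$ and $K'>0$, and call a model in $\PP_n$ \emph{regular} if $|\mu_i-\mu_j|\le K'(|i-j|/n)^{\beta'}$ for all $i,j$. This inequality implies the energy bound in (A3) if $L$ is large enough. Condition (A1) permits conditional heteroscedasticity and higher order moments that vary in time.

\begin{example}\label{ex}
Let $e_i$ be independent $N(0,v)$ variables and $0<x<1$. Let $(\mu_i)$ be the stationary solution of
\[
\mu_{i+1}=x\mu_i-\frac{1-x^2}{x}\,e_i .
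\]
For $x$ close to $1$ this trend moves slowly and counteracts a small fraction of every shock. The transfer function from $(e_i)$ to $(Y_i)$ is $(1-z/x)/(1-xz)$, which has modulus $1/x$ on the unit circle. Hence the $Y_i$ are independent $N(0,v/x^2)$ variables. The trend leaves no trace in the data except for a larger variance.
\end{example}

\begin{remark}\label{rem2} ~\\
a) If the trend is deterministic and the variance is constant, then $\sum_i(Y_{i+1}-Y_i)^2/(2n)$ estimates it with error $O_p(n^{-2\beta}+n^{-1/2})$. Under (A3) the products $e_i\mu_{i+1}$ need not be centered. For Gaussian errors and $\mu_{i+1}=cn^{-\beta}e_i$ the bias is of order $n^{-\beta}$.\\
b) For $1/2\le\beta<1$ the parametric rate is available. Let $m=\lfloor n^{2\beta/\gamma}\rfloor$ and $\hat e_i=Y_i-m^{-1}\sum_{l=1}^mY_{i-l}$. Then $u_i=\hat e_i-e_i$ is $\FF_{i-1}$-measurable, and (A1) and (A3) give $\sum_{i>m}u_i^2=O_p(n/m+m^{2\beta}n^{1-2\beta})=O_p(n^{1/\gamma})$. By Lenglart's inequality for the martingale $\sum e_iu_i$,
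\[
\max_{j\le n}\Big|\sum_{m<i\le j}(\hat e_i^2-e_i^2)\Big|=O_p(n^{1/\gamma}).
\]
This is $O_p(\sqrt n)$ for $\beta=1/2$ and $o_p(\sqrt n)$ for $\beta>1/2$. From now on we assume $0<\beta<1/2$.
\end{remark}

\section{Tests for changes in the variance}\label{sec3}

\subsection{Confidence sets for the variance}

Put $N=\lfloor t_0n\rfloor$ and $m=\lfloor n^{2\beta/\gamma}\rfloor$. Consider either the first or the last $N$ observations, relabeled as $Y_1,\dots,Y_N$. By (A2) the error variance on this block is a constant, say $v$.

Let $\bar Y$ be the mean of $Y_1,\dots,Y_{\lfloor N/2\rfloor}$. Let $g$ be the trapezoidal function which vanishes outside $[1/2,1]$ and equals $1$ on $[5/8,7/8]$. Choose weights $g_i\ge0$ proportional to $g(i/N)$ with $\sum g_i^2=1$. The tapered data and their variogram are
\begin{equation}\label{vario}
X_i=g_i(Y_i-\bar Y),\qquad V_l=\tfrac12\|\nabla_lX\|^2\quad(l\ge1),
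\end{equation}
where $X_i=0$ if $g_i=0$. At lags $l\approx hm$, the quantity $m(V_l/v-1)$ is approximately the difference of two terms. One is the rescaled variogram of the trend, and the other is its response to a shock $l$ steps earlier. The following set describes their possible limits.

\begin{definition}\label{defK}
For $R\ge0$ let $\KK(R)$ be the set of functions $y=d-k$ on $(0,\infty)$ with
\[
d(h)=\int(1-\cos\omega h)\,D(d\omega),\qquad k(h)=\int e^{\ii\omega h}a(\omega)\,\frac{d\omega}{2\pi},
\]
where $k$ is real and vanishes on $(-\infty,0)$, and $D$ is a symmetric measure on $\R\setminus\{0\}$ satisfying
\[
D(d\omega)\ge|a(\omega)|^2\frac{d\omega}{2\pi},\qquad\int|\omega|^{2\beta}D(d\omega)\le R .
\]
\end{definition}

Since $\beta<1/2$, these conditions imply $a\in L^1+L^2$. Thus $k$ is well defined as the sum of a function in $L^2$ and a continuous function vanishing at infinity. The set $\KK(R)$ is convex.

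Fix a sequence $w_1,w_2,\ldots\in C_c^\infty(0,\infty)$ which separates locally integrable functions, with $\int w_1=1$. For $u\in\VV$ and $y\in\KK(R)$ define
\begin{gather*}
\hat y_u(w)=\sum_{l\ge1}w(l/m)\Big(\frac{V_l}{u}-1\Big),\qquad y(w)=\int_0^\infty w(h)y(h)\,dh,\\
\dist(\hat y_u,y)=\sum_{j\ge1}2^{-j}\min\{1,|\hat y_u(w_j)-y(w_j)|\}.
\end{gather*}
For a tolerance $\vartheta_n$ we collect all variances which are compatible with the variogram:
\begin{equation}\label{conf}
\hat C=\Big\{u\in\VV:\ \inf_{y\in\KK(L^2/u)}\dist(\hat y_u,y)\le\vartheta_n\Big\}.
\end{equation}

\begin{theorem}\label{thm1}
Let $0<\beta<1/2$. There is a sequence $\vartheta_n\to0$, depending only on the constants of Section \ref{sec2} and on $(w_j)$, such that the following holds for every $\eta>0$.
\begin{itemize}
\item[(i)] $\p(v\in\hat C)\to1$ uniformly over $\PP_n$.
\item[(ii)] For all sufficiently large $n$ and all data, $|u-u'|\le(1+\eta)A_\beta\rho_n(u)$ whenever $u,u'\in\hat C$.
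\item[(iii)] Uniformly over the regular models,
\[
\p\Big(\hat C\subset\big[v-(B_\beta+\eta)\rho_n(v),\ v+\eta\rho_n(v)\big]\Big)\to1 .
\]
\end{itemize}
Every larger sequence tending to zero has the same properties.
\end{theorem}

The next result shows that neither constant can be reduced.

\begin{theorem}\label{thm2}
Let $0<\beta<1/2$ and $0<\eta<1$. For all sufficiently large $n$, all $t\in[t_0,1-t_0]$ and all $v_1,v_2,v_1',v_2'\in\VV$ the following holds.
\begin{itemize}
\item[(i)] If $|v_j-v_j'|\le(1-\eta)A_\beta\rho_n(v_j)$ for $j=1,2$, there are two Gaussian models in $\PP_n$, with parameters $(t,v_1,v_2)$ and $(t,v_1',v_2')$, under which $(Y_1,\dots,Y_n)$ has the same distribution.
\item[(ii)] If $0\le v_j-v_j'\le(1-\eta)B_\beta\rho_n(v_j)$ for $j=1,2$, there are two such models of which the first has independent normal errors and no trend.
\end{itemize}
\end{theorem}

A confidence set for $v_j$ with coverage $1-\alpha$ over $\PP_n$ must therefore contain both $v_j$ and $v_j'$ with probability at least $1-2\alpha$ under these models. In this sense $\hat C$ has asymptotically minimal diameter, both in the worst case and for Gaussian data without a trend.

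\subsection{Classical and relevant changes}

The test for the hypotheses \eqref{hyp} compares two sets of the form \eqref{conf}. No estimate of the change point is needed.

\begin{algorithm}\label{alg} ~\\
{[1]} Calculate the variogram \eqref{vario} from the first and from the last $N$ observations.\\
{[2]} Calculate the corresponding sets $\hat C_1$ and $\hat C_2$ in \eqref{conf}.\\
{[3]} Reject $H_0$ if both sets are nonempty and $|u_1-u_2|>\delta$ for all $u_1\in\hat C_1$, $u_2\in\hat C_2$.
\end{algorithm}

\begin{theorem}\label{thm3}
Let $0<\beta<1/2$, $\delta\ge0$ and $0<\eta<1$, and let $\vartheta_n$ be as in Theorem \ref{thm1}.
\begin{itemize}
\item[(i)] The rejection probability of Algorithm \ref{alg} tends to $0$ uniformly over the models in $\PP_n$ with $\Delta\le\delta$.
\item[(ii)] It tends to $1$ uniformly over the models in $\PP_n$ with
\[
\Delta\ge\delta+(1+\eta)A_\beta\{\rho_n(v_1)+\rho_n(v_2)\},
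\]
and uniformly over the regular models with $\Delta\ge\delta+(1+\eta)B_\beta\rho_n(v_1\vee v_2)$.
\item[(iii)] Let $n$ be sufficiently large, $t\in[t_0,1-t_0]$ and $v_1,v_2\in\VV$. If
\[
\delta<\Delta\le\delta+(1-\eta)A_\beta\{\rho_n(v_1)+\rho_n(v_2)\},
\]
there is a model in $\PP_n$ with these parameters against which every test of level $\alpha$ over $\PP_n$ has power at most $\alpha$. If $\delta<\Delta\le\delta+(1-\eta)B_\beta\rho_n(v_1\vee v_2)$, the model with independent normal errors and no trend has this property.
\end{itemize}
\end{theorem}

\begin{remark} ~\\
(1) The transition at $\beta=1/3$ has the following origin. Of two indistinguishable models, the one with the smaller variance has a trend which inflates the prediction error. For $\beta\le1/3$ the trend that inflates it most can be used, because the trend of the competing model then needs only the fraction $1/\cos(\pi\beta)-1\le1$ of its energy. For $\beta>1/3$ both energy constraints are active.\\
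(2) The constants $\beta$ and $L$ are part of the null hypothesis. Example \ref{ex} shows that an upper bound for the energy cannot be learned from the data. The second boundary can thus be read as a sensitivity statement: for Gaussian data without a trend, a small change of size $\Delta$ can be explained by feedback with energy about $\Delta^{\gamma}(n/2v)^{2\beta}/\cos(\pi\beta)$.\\
(3) For each $u$, the constraints behind \eqref{conf} are convex. Our proof does not give a numerical value for $\vartheta_n$, and we make no claims about finite samples.
\end{remark}

\section{Changes in the innovation variance and in the correlation}\label{sec4}

We now allow serial correlation. Fix $q\ge1$ and $r_0>1$. Let $\Phi$ be the compact set of real polynomials $\phi$ of degree at most $q$ with $\phi(0)=1$ and without zeros in $\{|z|<r_0\}$. We keep (A3) and replace (A1) and (A2) by the following condition.
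\begin{description}
\item (A4) For $j=1,2$ the sequence $(\varepsilon^{(j)}_i)_{i\in\Z}$ satisfies (A1) and has constant variance $v_j\in\VV$. There are $\phi_1,\phi_2\in\Phi$ and $t\in[t_0,1-t_0]$ such that $e_i=\phi_j(S^{-1})^{-1}\varepsilon_i^{(j)}$, where $j=1$ for $i\le\lfloor nt\rfloor$ and $j=2$ otherwise.
\end{description}
Now $v_j$ is the innovation variance. The unknown correlation structure may change even if $v_1=v_2$.

Let $\Gamma_{v,\phi}$ be the autocovariance function of the autoregressive process with parameters $(v,\phi)$. On each of the two blocks define
\begin{equation}\label{phihat}
(\hat v,\hat\phi)\in\operatorname*{argmin}_{(v,\phi)\in\VV\times\Phi}\ \max_{1\le l\le l_0}\big|V_l-\Gamma_{v,\phi}(0)+\Gamma_{v,\phi}(l)\big|,
\end{equation}
where $l_0$ is a sufficiently large constant depending only on $q$, $r_0$ and $\VV$. We then calculate \eqref{conf} with $\hat\phi(S^{-1})X$ in place of $X$ and with $\hat\phi(1)L$ in place of $L$.

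\begin{theorem}\label{thm4}
Let $0<\beta<1/2$ and define $\PP_n$ by (A3) and (A4). Then Theorems \ref{thm1}--\ref{thm3} hold for the modified procedure if, in regime $j$, the function $\rho_n$ is multiplied by $\phi_j(1)^{2/\gamma}$. Part (ii) of Theorem \ref{thm1} now holds with probability tending to one uniformly over $\PP_n$. In the lower bounds the errors are Gaussian autoregressive processes with arbitrary given $\phi_1,\phi_2\in\Phi$.
\end{theorem}

The correlations are more vulnerable than the innovation variance. Fix a lag $k\ge1$, and let $\varrho(\phi)=\Gamma_{v,\phi}(k)/\Gamma_{v,\phi}(0)$ and $\Delta_\varrho=|\varrho(\phi_2)-\varrho(\phi_1)|$.

\begin{theorem}\label{thm5}
Let $0<\beta<1/2$ and $\delta\ge0$, and assume (A3) and (A4). There are constants $0<c<C$ with the following properties.
\begin{itemize}
\item[(i)] Consider the test which rejects if $|\varrho(\hat\phi_2)-\varrho(\hat\phi_1)|>\delta+Cn^{-\beta}$. Its rejection probability tends to $0$ uniformly for $\Delta_\varrho\le\delta$, and to $1$ uniformly for $\Delta_\varrho>\delta+2Cn^{-\beta}$.
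\item[(ii)] Let $n$ be sufficiently large, $v_1=v_2$, and let the coefficients of $\phi_1$ and $\phi_2$ differ by at most $cn^{-\beta}$. The model with one sequence of independent normal innovations and no trend generates the same observations as a model with stationary errors and a trend satisfying (A3).
\end{itemize}
In particular, the detection boundary for the classical hypothesis $\Delta_\varrho=0$ is of order $n^{-\beta}$.
\end{theorem}

\section{Proofs of main results}\label{sec5}

Throughout this section $\kappa=1/\cos(\pi\beta)$. We use the identity
\begin{equation}\label{cauchy}
\frac1\pi\int|\omega|^{2\beta}\frac{p}{p^2+\omega^2}\,d\omega=\kappa p^{2\beta}\qquad(p>0).
\end{equation}
Note that $B_\beta^{-\gamma}=\kappa$. For $\beta>1/3$ we have $\kappa>2$ and $A_\beta^{-\gamma}=\kappa^2/\{4(\kappa-1)\}$.

\subsection{An extremal problem}

The constants in \eqref{AB} come from the following result.

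\begin{proposition}\label{prop}
Suppose that $y_1,y_2\in\KK(R)$ and that $y_1-y_2$ is almost everywhere equal to a constant $\tau$. Then $|\tau|\le A_\beta(4^\beta R)^{1/\gamma}$. If $y_2=0$, then $0\le\tau\le B_\beta(4^\beta R)^{1/\gamma}$.
\end{proposition}

We need some standard facts on analytic functions in the half plane $\re s>0$ [see \cite{Du70}, Chapters 2, 3 and 11]. Let $\mathcal H$ be the class of analytic functions which are Poisson integrals of boundary values in $L^1(d\omega/(1+\omega^2))$. This is the Hardy space $H^1$ of the disc, transported to the half plane.
\begin{itemize}
\item The boundary modulus of a nonzero element of $\mathcal H$ has a logarithm in $L^1(d\omega/(1+\omega^2))$. If a nonnegative function and its logarithm belong to this space, it is the modulus of an outer function in $\mathcal H$.
\item The Smirnov class is an algebra which contains $\mathcal H$ and all outer functions, including $s^\beta$ and reciprocals of outer functions. A member is bounded by $1$ if its boundary values are, and belongs to $H^2$ if its boundary values are square integrable.
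\item With $\|u\|_2^2=\int|u(\ii\omega)|^2d\omega/(2\pi)$, we have $\|u\|_2^2\ge2p|u(p)|^2$ for $u\in H^2$ and $p>0$. The function $1/(s-p)$ is orthogonal to $H^2$, and its inner product with $1/(s-p')$, $p'>0$, is $1/(p+p')$.
\end{itemize}
We write $b_p(s)=(s-p)/(s+p)$ for $p\ge0$.

\begin{proof}[Proof of Proposition \ref{prop}]
Let $(d_j,k_j,D_j,a_j)$ represent $y_j$ as in Definition \ref{defK}, with the zero representation if $y_2=0$. Since $k_j$ vanishes on the negative half line, its Laplace transform is the Poisson integral of $a_j$. Hence
\[
\psi_j(s)=1+\int_0^\infty e^{-sh}k_j(h)\,dh
\]
belongs to $\mathcal H$ and has boundary values $1+a_j$. It is real on $(0,\infty)$, and $\psi_j(x)\to1$ as $x\to\infty$. Define
\[
E_j(x)=\int\frac{\omega^2}{x^2+\omega^2}\,D_j(d\omega),\qquad x>0 .
\]
The Laplace transform of $y_1-y_2=\tau$ reads $E_1(x)-E_2(x)-x\{\psi_1(x)-\psi_2(x)\}=\tau$. As $E_j(x)\to0$ by dominated convergence,
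\begin{equation}\label{taulim}
\tau=\lim_{x\to\infty}x\{\psi_2(x)-\psi_1(x)\}.
\end{equation}

\emph{Step 1: a common outer factor.} The even extension of $y_j$ is $d_j(h)-k_j(h)-k_j(-h)$. Taking Fourier transforms away from the origin, we see that the measure $D_j+(1+2\re a_j)\,d\omega/(2\pi)$ does not depend on $j$. Let $f\,d\omega/(2\pi)$ be its absolutely continuous part. Then
\begin{equation}\label{fD}
f\ge|\psi_j|^2,\qquad D_j\ge(f+1-2\re\psi_j)\frac{d\omega}{2\pi}.
\end{equation}
The nonnegative function $f-|\psi_1|^2$ is integrable with respect to $|\omega|^{2\beta}d\omega$. By the Cauchy--Schwarz inequality and $\beta<1/2$, we get $\sqrt f\in L^1(d\omega/(1+\omega^2))$. By \eqref{fD} the same holds for $\log f$. Let $\psi_0\in\mathcal H$ be the outer function with $|\psi_0|^2=f$. As $f$ is even, we can take $\psi_0>0$ on $(0,\infty)$. Then $\Theta_j=\psi_j/\psi_0$ is bounded by $1$, is real on $(0,\infty)$, and is positive for large real arguments.

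\emph{Step 2: reduction to one zero.} We drop the index $j$. The function $(1-\Theta)/(1+\Theta)$ has a nonnegative real part. By the Herglotz representation there are $c_0\ge0$ and a positive measure $\nu$ such that
\[
p(x):=x\,\frac{1-\Theta(x)}{1+\Theta(x)}=c_0x^2+\int\frac{x^2}{x^2+\omega^2}\,\nu(d\omega),\qquad x>0 .
\]
Thus $p(\cdot)$ is nonnegative and nondecreasing, and $\Theta(x)=b_{p(x)}(x)$. For $r\ge0$ let
\[
G_r=\psi-\psi_0b_r=\psi_0(\Theta-b_r)\in\mathcal H .
\]
Since $b_r(x)$ decreases in $r$, we have $G_r(x)\ge0$ whenever $r\ge p(x)$. For $0<x<z$ consider
\[
M_{x,z}(\omega)=\frac{\omega^2}{x^2+\omega^2}\,\frac{z^2}{z^2+\omega^2}
=\frac{z^2}{z^2-x^2}\Big(\frac{z^2}{z^2+\omega^2}-\frac{x^2}{x^2+\omega^2}\Big).
\]
On the boundary, $|\psi_0b_r-1|^2=(f+1-2\re\psi)+2\re G_r$. Hence \eqref{fD} and the Poisson formula for $G_r$ give
\begin{equation}\label{key}
\int M_{x,z}\,|\psi_0b_r-1|^2\,\frac{d\omega}{2\pi}\le E(x)+\frac{z^2}{z^2-x^2}\{zG_r(z)-xG_r(x)\}.
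\end{equation}

We first show that $p(\cdot)$ is bounded. Let $z>1$ be so large that $\Theta(z)>0$, and take $x=1$ and $r=p(z)<z$. Then $G_r(z)=0$ and $G_r(1)\ge0$. By \eqref{key} the function
\[
\frac{sz\{\psi_0(s)b_r(s)-1\}}{(s+1)(s+z)}
\]
belongs to $H^2$ and has squared norm at most $E(1)$. If $r\ge1$, its modulus at $s=r$ is at least $1/4$, which implies $r\le8E(1)$. Consequently $p=\lim_{z\to\infty}p(z)$ is finite.

It follows that $\Theta(z)=1-2p/z+o(1/z)$, $\psi_0(z)\to1$ and $zG_p(z)\to0$. Take $r=p$ in \eqref{key} and let $z\to\infty$. By monotone convergence,
\[
\int\frac{\omega^2}{x^2+\omega^2}\,|\psi_0b_p-1|^2\,\frac{d\omega}{2\pi}\le E(x)\qquad\text{for all }x>0 .
\]
Integration with respect to $x^{2\beta-1}dx$ turns $\omega^2/(x^2+\omega^2)$ into a constant multiple of $|\omega|^{2\beta}$. Restoring the index and using \eqref{taulim}, we have found $p_1,p_2\ge0$ such that
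\begin{equation}\label{uj}
u_j:=s^\beta(\psi_0b_{p_j}-1)\in H^2,\qquad\|u_j\|_2^2\le R,\qquad\tau=2(p_1-p_2).
\end{equation}

If $y_2=0$, then $\psi_0=1$ and $p_2=0$. Hence $\tau=2p_1\ge0$, and \eqref{cauchy} gives $R\ge\|u_1\|_2^2=2\kappa p_1^\gamma=\kappa4^{-\beta}\tau^\gamma$. This is the second assertion.

\emph{Step 3: the two energies.} By symmetry we may assume $p_1>p_2$. The functions $U_j=u_j/b_{p_j}=s^\beta(\psi_0-1/b_{p_j})$ have the same norms as $u_j$. For $\theta\in[0,1]$,
\begin{equation}\label{para}
R\ge\theta\|U_1\|_2^2+(1-\theta)\|U_2\|_2^2=\|\theta U_1+(1-\theta)U_2\|_2^2+\theta(1-\theta)\|U_1-U_2\|_2^2 .
\end{equation}
If $p_j>0$, then $U_j=u_j+2p_ju_j/(s-p_j)$ and $u_j(p_j)=-p_j^\beta$. The component of $U_j$ orthogonal to $H^2$ is therefore $-2p_j^{1+\beta}/(s-p_j)$, and it vanishes if $p_j=0$. These two components have a nonnegative inner product. Hence the first term on the right of \eqref{para} is at least $2\theta^2p_1^\gamma$.

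In the second term $\psi_0$ cancels:
\[
U_1-U_2=-\frac{2(p_1-p_2)s^{1+\beta}}{(s-p_1)(s-p_2)},\qquad
\|U_1-U_2\|_2^2=2\kappa(p_1-p_2)\frac{p_1^\gamma-p_2^\gamma}{p_1+p_2},
\]
where we used partial fractions and \eqref{cauchy}. With $r=p_2/(p_1-p_2)$ we obtain
\begin{equation}\label{Rlow}
R\ge4^{-\beta}\tau^\gamma\big\{\theta^2(1+r)^\gamma+\theta(1-\theta)\kappa J(r)\big\},\qquad J(r)=\frac{(1+r)^\gamma-r^\gamma}{1+2r}.
\end{equation}
For $\beta\le1/3$ the choice $\theta=1$ proves the assertion.

For $\beta>1/3$ take $\theta=\kappa/\{2(\kappa-1)\}\in(0,1)$. The expression in braces becomes
\[
\theta^2\{(1+r)^\gamma+(\kappa-2)J(r)\},
\]
which equals $A_\beta^{-\gamma}$ at $r=0$. It remains to show that $r=0$ is a minimizer. Put $\epsilon=2-\gamma\in(0,1/3)$. The inequality $r^{1-\epsilon}(1+r)^\epsilon\le r+\epsilon$ gives
\[
J(r)\ge(1+r)^{-\epsilon}\Big(1-\frac{\epsilon r}{1+2r}\Big)\ge1-2\epsilon r .
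\]
Moreover $(1+r)^\gamma\ge1+\gamma r$, and
\[
2\epsilon(\kappa-2)\le\frac{2\epsilon}{\sin(\pi\epsilon/2)}\le\frac43<\gamma .
\]
Thus $(1+r)^\gamma+(\kappa-2)J(r)\ge\kappa-1$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}\label{pf1}

Write $X=\sqrt v\,(\xi+\zeta)$ with $\xi_i=g_ie_i/\sqrt v$ and $\zeta_i=g_i(\mu_i-\bar Y)/\sqrt v$. We verify the conditions of Lemma \ref{lem2} below. Note that $\zeta_i$ is $\FF_{i-1}$-measurable, $g_i\le CN^{-1/2}$ and $|g_{i+1}-g_i|\le CN^{-3/2}$.

Let $\Omega_n'$ be the event that the energy bounds in (A3) hold and that the mean of $e_1,\dots,e_{\lfloor N/2\rfloor}$ has modulus at most $1$. Its probability tends to one uniformly over $\PP_n$. On $\Omega_n'$ we have $N^{-2}\sum_{i<j\le N}(\mu_j-\mu_i)^2\le C$. Hence $N^{-1}\sum_{i\le N}(\mu_i-\bar Y)^2\le C$ and $\|\zeta\|^2\le C_0$ for a constant $C_0$. Furthermore,
\begin{equation}\label{Ql}
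\|\nabla_l\zeta\|\le\sqrt{Q_l}+Cl/N,\qquad\text{where }\ Q_l=\frac1v\sum_i\min(g_i^2,g_{i+l}^2)(\mu_{i+l}-\mu_i)^2 .
\end{equation}
For large $n$, every nonempty level set $I_z=\{i:g_i^2>z\}$, $z>0$, is an interval of length at least $n/\log n$. Since $\min(g_i^2,g_j^2)=\int_0^\infty1\{i,j\in I_z\}\,dz$ and $\int_0^\infty|I_z|\,dz=1$, we get on $\Omega'_n$
\begin{equation}\label{Qsum}
c_\beta m^\gamma\sum_{l\ge1}Q_l\,l^{-\gamma}\le m^\gamma n^{-2\beta}L^2/v\le L^2/v .
\end{equation}

The same decomposition into level sets and (A1) show that $\|\xi\|^2-1$ has second moment at most $C/N$. For $l\ge1$ the sum $\langle\xi,S^l\xi\rangle$ consists of martingale differences and has second moment at most $C/N$. The same is true for $\langle\zeta,S^l\xi\rangle$, $l\ge0$, after $\zeta_i$ is replaced by the predictable variable $\zeta_i1\{\sum_{j\le i}\zeta_j^2\le C_0\}$. This replacement has no effect on $\Omega'_n$. Because $\beta<1/2$, the ratio $m/\sqrt N$ tends to zero polynomially. By Markov's inequality, the subset $\Omega_n$ of $\Omega_n'$ on which
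\begin{equation}\label{mart}
m\big|\|\xi\|^2-1\big|+m|\langle\xi,\zeta\rangle|+\sum_{1\le l\le m\log n}\big(|\langle\xi,S^l\xi\rangle|+|\langle\zeta,S^l\xi\rangle|\big)\le\frac1{\log n}
\end{equation}
has probability tending to one uniformly over $\PP_n$.

\emph{Proof of (i).} Take any sequence of models, with variances $v^{(n)}$ on the block, and any outcomes in $\Omega_n$. Along a subsequence $v^{(n)}\to v$. By \eqref{Ql}--\eqref{mart} and Lemma \ref{lem2}, along a further subsequence $\dist(\hat y_{v^{(n)}},y)\to0$ for some $y\in\KK(L^2/v)$. Multiplying $k$ by $(v/v^{(n)})^{1/2}$ and $D$ by $v/v^{(n)}$ gives elements of $\KK(L^2/v^{(n)})$ which converge to $y$. The argument applies to every subsequence. Hence the supremum, over all models and all outcomes in $\Omega_n$, of the distance from $\hat y_v$ to $\KK(L^2/v)$ tends to zero. We take this supremum as $\vartheta_n$. The rest of the proof only uses $\vartheta_n\to0$.

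\emph{Proof of (ii).} For any data and any $u,u'\in\VV$,
\begin{equation}\label{shift}
u\,\hat y_u(w)-u'\hat y_{u'}(w)=m(u'-u)\cdot\frac1m\sum_{l\ge1}w(l/m).
\end{equation}
Consider any sequence of data sets and points $u_n,u_n'\in\hat C$. By Lemma \ref{lem1} we may pass to a subsequence along which $u_n\to u$, $u_n'\to u'$, and
\[
\hat y_{u_n}(w_j)\to y(w_j),\qquad\hat y_{u_n'}(w_j)\to y'(w_j)\qquad\text{for all }j,
\]
with $y\in\KK(L^2/u)$ and $y'\in\KK(L^2/u')$. Equation \eqref{shift} with $w=w_1$ shows that $m(u_n'-u_n)/u$ has a finite limit $\tau$. In particular $u=u'$. With $w=w_j$ it shows that $y-y'=\tau$ almost everywhere. The assertion follows from Proposition \ref{prop}, because
\[
m\rho_n(u)\to u(4^\beta L^2/u)^{1/\gamma}.
\]

\emph{Proof of (iii).} In a regular model $Q_l\le C(l/n)^{2\beta'}$. By \eqref{Ql}, on $\Omega_n$ we have $\|\nabla_l\zeta\|=o(m^{-1/2})$ uniformly for $l\le m\log n$. Lemma \ref{lem2} then applies with $R=0$. Since $\KK(0)=\{0\}$, it yields $\hat y_v(w_j)\to0$ for every $j$, uniformly over the regular models and over $\Omega_n$. We repeat the proof of (ii) with the true variance in place of $u_n'$, so that $y'=0$, and use the second part of Proposition \ref{prop}. \hfill$\Box$

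\subsection{Proof of Theorems \ref{thm2} and \ref{thm3}}\label{pf2}

\emph{Two representations of one process.} Consider one regime. Let $v$ be the larger and $v'=x^2v$ the smaller of its two variances, where $0<x\le1$. If $x=1$, both trends are taken to be zero. Otherwise $0<1-x\le C/m$. For $|z|\le1$ and $\theta\in[0,1]$ define
\begin{gather*}
H(z)=(1-z)^\beta,\qquad u(z)=\frac{H(z)-H(x)}{x-z},\qquad b(z)=\frac{x-z}{1-xz},\\
\psi(z)=1+\theta(1-x^2)\frac{z\,u(z)}{H(z)} .
\end{gather*}
As $\beta<1/2$, the function $\psi$ has square summable Taylor coefficients. Let $(Z_i)_{i\in\Z}$ be independent standard normal variables. Since $|b|=1$ on the unit circle, the stationary Gaussian processes $\sqrt v\,\psi(S^{-1})Z$ and $\sqrt v\,(\psi b)(S^{-1})Z$ have the same distribution. As $\psi(0)=1$ and $b(0)=x$, they are of the form \eqref{model} with errors $\sqrt vZ_i$ and $\sqrt{v'}Z_i$. Their trends are predictable and have the transfer functions
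\[
T_1=\sqrt v\,(\psi-1),\qquad T_2=\sqrt v\,(\psi b-x).
\]

\emph{The expected energies.} From $x/b=1+(1-x^2)z/(x-z)$ we obtain
\[
HT_1=\sqrt v\,\theta(1-x^2)zu,\qquad HT_2=-\sqrt v\,(1-x^2)zb\,\Big\{(1-\theta)u+\frac{H(x)}{x-z}\Big\}.
\]
Let $\|\cdot\|_2$ now denote the norm for the normalized measure on the unit circle. The function $1/(x-z)$ is orthogonal to $u$ and has squared norm $1/(1-x^2)$. Put
\[
\kappa_x=\frac{1-x^2}{H(x)^2}\,\Big\|\frac{H}{x-z}\Big\|_2^2 .
\]
Substituting $z=e^{\ii(1-x)\omega}$, dominated convergence and \eqref{cauchy} give $\kappa_x\to\kappa$ as $x\to1$. By orthogonality, $\|u\|_2^2=(\kappa_x-1)H(x)^2/(1-x^2)$. Therefore
\begin{equation}\label{energies}
\|HT_1\|_2^2=\theta^2(\kappa_x-1)\Lambda,\qquad\|HT_2\|_2^2=\{1+(1-\theta)^2(\kappa_x-1)\}\Lambda,
\end{equation}
where
\[
\Lambda=v(1-x^2)(1-x)^{2\beta}=(1+o(1))\,L^2n^{-2\beta}\Big(\frac{v-v'}{\rho_n(v)}\Big)^\gamma .
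\]
For part (i) of Theorem \ref{thm2} choose $\theta=1$ if $\beta\le1/3$, and $\theta=\kappa/\{2(\kappa-1)\}$ otherwise. In both cases the larger of the two factors in \eqref{energies} tends to $A_\beta^{-\gamma}$. For part (ii) choose $\theta=0$. Then $T_1=0$, and the second factor tends to $B_\beta^{-\gamma}$. In every case
\[
n^{2\beta}\|HT_j\|_2^2\le(1-\eta)^\gamma L^2+o(1),
\]
uniformly in the variances.

On the circle we have $|1-z|\le2|x-z|$ and $1-x\le|x-z|$, so that
\begin{equation}\label{sup}
|H(z)T_j(z)|\le C(1-x)|x-z|^{\beta-1}\le Cm^{-\beta}.
\end{equation}
Integrating the first bound gives $\|T_j\|_2^2\le C/m$. Let $W(z)=c_\beta\sum_{l\ge1}l^{-\gamma}|1-z^l|^2$. The ratio $W/|H|^2$ is bounded on the circle, and by \eqref{cbeta} it tends to $1$ as $z\to1$. By \eqref{sup}, the complement of a fixed neighborhood of $1$ contributes $O(m^{-2})=o(n^{-2\beta})$ to $\|HT_j\|_2^2$. Hence
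\begin{equation}\label{meanE}
n^{2\beta}\|\sqrt W\,T_j\|_2^2\le(1-\eta)^\gamma L^2+o(1).
\end{equation}

\emph{Verification of (A3).} We carry out this construction in the two regimes with independent sequences $Z^{(1)}$ and $Z^{(2)}$, and let $\FF_i$ be generated by both sequences up to time $i$. In each regime, each model uses the representation with its own variance. The two models give the same distribution of the data and satisfy (A1) and (A2).

Consider either model and an interval with $|I|\ge n/\log n$. Let $\Xi_I^2$ be the part of $\EE_I(\mu)$ due to pairs $i<j$ in the same regime. By \eqref{meanE}, $\E\,\Xi_I^2\le(1-\eta)^\gamma L^2+o(1)$. Moreover $\Xi_I$ is a seminorm of $(Z^{(1)},Z^{(2)})$. By Parseval's identity and \eqref{sup}, its squared Lipschitz constant with respect to $\ell^2$ is at most $Cn^{2\beta}m^{-2\beta}/|I|\le Cm/|I|$. The Gaussian concentration inequality yields, for large $n$,
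\[
\p\big(\Xi_I^2>(1-\eta)L^2\big)\le\exp\{-cn/(m\log n)\}.
\]
There are at most $n^2$ intervals. The remaining pairs contribute at most $C(n/|I|)^{2\beta}\max_i\mu_i^2$ to $\EE_I(\mu)$. As $\Var(\mu_i)\le C/m$, this is at most $C(\log n)^2/m$ with probability at least $1-n^{-2}$. Thus (A3) holds for large $n$, and Theorem \ref{thm2} is proved.

\emph{Proof of Theorem \ref{thm3}.} Part (i) follows from Theorem \ref{thm1}(i). For part (ii) let $v_1<v_2$, the other case being symmetric. With probability tending to one, $v_j\in\hat C_j$, and every point of $\hat C_j$ is within $(1+\eta/2)A_\beta\rho_n(v_j)$ of $v_j$. This gives the first statement. In a regular model, Theorem \ref{thm1}(iii) shows that with probability tending to one
\[
u_2-u_1\ge\Delta-(1+\eta/2)B_\beta\rho_n(v_2)\qquad\text{for all }u_j\in\hat C_j,
\]
which gives the second.

For part (iii) let again $v_1<v_2$. Write $\Delta-\delta=\Delta_1+\Delta_2$ with $0\le\Delta_j\le(1-\eta)A_\beta\rho_n(v_j)$. The variances $v_1'=v_1+\Delta_1$ and $v_2'=v_2-\Delta_2$ lie in $\VV$ and satisfy $H_0$, so Theorem \ref{thm2}(i) applies. For the last statement use Theorem \ref{thm2}(ii) with $v_1'=v_1$ and $v_2'=v_1+\delta$. \hfill$\Box$

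\subsection{Proof of Theorems \ref{thm4} and \ref{thm5}}

Consider one block, with parameters $(v,\phi)$ and innovations $\varepsilon_i$. We write $\phi$ also for the operator $\phi(S^{-1})$. Define $\zeta$ as in Section \ref{pf1}, and put $\xi_i=g_i\varepsilon_i/\sqrt v$. The bounds \eqref{Ql}--\eqref{mart} remain valid with probability tending to one. All estimates below are uniform over the class. The coefficients of $1/\phi$ decay geometrically, and $\|\nabla_lg\|\le Cl/N$. Hence
\begin{equation}\label{arX}
X/\sqrt v=\phi^{-1}\xi+\zeta+r,\qquad\|r\|=O_p(1/N).
\end{equation}
Recall that $\langle\xi,S^l\xi\rangle-1\{l=0\}$ has second moment at most $C/N$ for all $l$.

\emph{The estimator \eqref{phihat}.} By \eqref{Ql} and \eqref{Qsum}, $\|\nabla_l\zeta\|\le Cn^{-\beta}$ for $l\le l_0$. Thus \eqref{arX} gives
\[
\max_{l\le l_0}|V_l-\Gamma_{v,\phi}(0)+\Gamma_{v,\phi}(l)|\le Cn^{-\beta}
\]
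with probability tending to one. Consider two parameter values at Euclidean distance $D_0$, with autocovariances $\Gamma$ and $\Gamma'$. The Yule--Walker equations give $D_0\le C\max_{0\le l\le q}|\Gamma(l)-\Gamma'(l)|$. The spectral densities are analytic in a fixed annulus and Lipschitz in the parameters there. Hence $|\Gamma(l)-\Gamma'(l)|\le C\chi^lD_0$ for some $\chi<1$. If the two variograms differ by at most $D_1$ up to lag $l_0\ge q$, it follows that $D_0\le C(2D_1+C\chi^{l_0}D_0)$. For $l_0$ large this yields $D_0\le CD_1$. Consequently, with probability tending to one,
\begin{equation}\label{phirate}
|\hat\phi-\phi|\le Cn^{-\beta},
\end{equation}
where $|\cdot|$ is the norm of the coefficient vector. Since $\varrho$ is Lipschitz on $\Phi$, this proves Theorem \ref{thm5}(i).

\emph{Upper bounds in Theorem \ref{thm4}.} Suppose first that the true filter is used. Then $\phi X/\sqrt v=\xi+\phi\zeta+\phi r$, and the last term changes $\hat y_v(w)$ by $O_p(m/N)$. The sequence $\phi\zeta$ is predictable, so the proof of \eqref{mart} applies to it. Moreover
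\[
\|\phi\zeta-\phi(1)\zeta\|\le C\|\nabla_1\zeta\|\le Cn^{-\beta}=o(m^{-1/2}).
\]
Hence Lemma \ref{lem2} applies to $(\xi,\phi\zeta)$ with $R=\phi(1)^2L^2/v$, and with $R=0$ in a regular model.

Replacing $\phi$ by $\hat\phi$ changes the variogram at lag $l$ by at most
\[
C|\hat\phi-\phi|\sum_{j=1}^q\big|\langle\nabla_l\phi X,\nabla_lS^{-j}X\rangle\big|+C|\hat\phi-\phi|^2\|X\|^2 .
\]
Insert \eqref{arX} and sum over $l\le Tm$ for a fixed $T$. For $j\ge1$, the term $\langle\nabla_l\xi,\nabla_lS^{-j}\phi^{-1}\xi\rangle$ has mean absolute value at most $C(\chi^l+N^{-1/2})$. These terms therefore sum to $O_p(1)$. All other terms of the inner product are at most $O_p(1)(\|\nabla_l\zeta\|+1/N)$. By \eqref{Ql}, \eqref{Qsum} and the Cauchy--Schwarz inequality they sum to $O_p(\sqrt m)$. In view of \eqref{phirate}, $\hat y_v(w)$ changes by
\[
O_p(n^{-\beta}\sqrt m+n^{-2\beta}m)=o_p(1).
\]
Since also $\hat\phi(1)-\phi(1)=o_p(1)$, we can shrink $\Omega_n$, keeping its probability close to one, so that these errors tend to zero on $\Omega_n$ for every $w_j$. The proofs of Theorem \ref{thm1} and of Theorem \ref{thm3}(i), (ii) then apply with $\phi(1)L$ in place of $L$.

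\emph{Lower bounds.} For Theorem \ref{thm4}, apply the filter $1/\phi_j$ to both processes of regime $j$ in Section \ref{pf2}. Their distributions remain equal. The weight $W$ is replaced by $W/|\phi_j|^2$, whose ratio to $|H|^2$ is bounded and tends to $\phi_j(1)^{-2}$ as $z\to1$. The rest of the argument is unchanged.

For Theorem \ref{thm5}(ii), take $e_i=\phi_1^{-1}\varepsilon_i$ for all $i$. Put $\mu_i=0$ before the change point and $\mu_i=(\phi_2^{-1}-\phi_1^{-1})\varepsilon_i$ after it. This gives the same observations. The transfer function of the trend vanishes at $0$, so the trend is predictable. On the unit circle the transfer function is bounded by $Ccn^{-\beta}$. If $c$ is small, (A3) follows as in Section \ref{pf2}. Finally, for $\phi(z)=1-az$ we have $\varrho(\phi)=a^k$. Near a fixed $a\in(0,1/r_0)$, part (ii) therefore covers changes $\Delta_\varrho$ of order $n^{-\beta}$. \hfill$\Box$

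\section{More technical details}\label{sec6}

\begin{lemma}\label{lem1}
Let $y_n\in\KK(R_n)$ and $R_n\to R$. Then there are a subsequence and $y\in\KK(R)$ such that $y_n(w)\to y(w)$ for all $w\in C_c^\infty(0,\infty)$.
\end{lemma}

\begin{proof}
Along a subsequence, $a_n\to a$ weakly in $L^2(|\omega|^{2\beta}d\omega)$ and $D_n\to D$ vaguely on $\R\setminus\{0\}$. The two inequalities in Definition \ref{defK} are preserved by lower semicontinuity. The Fourier transform of a function in $C_c^\infty(\R)$ lies in $L^2(|\omega|^{-2\beta}d\omega)$. Hence $k_n\to k$ as distributions, and $k$ is real and vanishes on $(-\infty,0)$. The function $(1-\cos\omega h)|\omega|^{-2\beta}$ is bounded by $Ch^{2\beta}$ and vanishes at $0$ and at infinity. Hence $d_n\to d$ pointwise, and boundedly on compact sets.
\end{proof}

The last lemma is deterministic. It shows that the realizations of an arbitrary feedback mechanism have the same limits as stationary linear ones.

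\begin{lemma}\label{lem2}
Let $m=m_n\to\infty$ be integers, and let $\xi$ and $\zeta$ be finitely supported real sequences depending on $n$. Suppose that there are numbers $Q_l\ge0$, depending on $n$, with $c_\beta m^\gamma\sum_{l\ge1}Q_l\,l^{-\gamma}\le R+o(1)$, and that for every $T>0$
\begin{gather}
\|\nabla_l\zeta\|\le\sqrt{Q_l}+o(m^{-1/2})\quad\text{uniformly for }1\le l\le Tm,\label{c1}\\
m\big|\|\xi\|^2-1\big|+m|\langle\xi,\zeta\rangle|+\sum_{1\le l\le Tm}\big(|\langle\xi,S^l\xi\rangle|+|\langle\zeta,S^l\xi\rangle|\big)\to0 .\label{c2}
\end{gather}
Then there are a subsequence and $y\in\KK(R)$ such that, for all $w\in C_c^\infty(0,\infty)$,
\begin{equation}\label{c3}
\sum_{l\ge1}w(l/m)\Big(\tfrac12\|\nabla_l(\xi+\zeta)\|^2-1\Big)\to y(w).
\end{equation}
\end{lemma}

\begin{proof}
Put $d_n(l)=\frac m2\|\nabla_l\zeta\|^2$ and $k_n(l)=m\langle\xi,S^l\zeta\rangle$ for $l\in\Z$. Expanding the square and using \eqref{c2}, we see that the left-hand side of \eqref{c3} equals
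\begin{equation}\label{c4}
\frac1m\sum_{l\ge1}w(l/m)\{d_n(l)-k_n(l)\}+o(1).
\end{equation}
Let $\hat\xi(\omega)=\sum_j\xi_je^{-\ii j\omega/m}$, and define $\hat\zeta$ in the same way. On $[-\pi m,\pi m]$ consider the measures $\Pi_n$, $D_n$ and $\Sigma_n$ with densities $|\hat\xi|^2$, $|\hat\zeta|^2$ and $\hat\zeta\,\overline{\hat\xi}$ with respect to $d\omega/(2\pi)$. Then
\[
\int e^{\ii\omega l/m}d\Pi_n=m\langle\xi,S^l\xi\rangle,\qquad\int\Big(1-\cos\frac{\omega l}m\Big)dD_n=d_n(l),\qquad\int e^{\ii\omega l/m}d\Sigma_n=k_n(l).
\]
For $f\in C_c^\infty(\R)$ let $f_n(\omega)=m^{-1}\sum_lf(l/m)e^{\ii\omega l/m}$. These functions converge locally uniformly to $\check f(\omega)=\int f(h)e^{\ii\omega h}dh$. Summation by parts gives $|f_n(\omega)|\le C/(1+\omega^2)$ on $[-\pi m,\pi m]$. If $f_n(0)=0$, then also $|f_n(\omega)|\le C|\omega|$.

\emph{The limit of $\Pi_n$.} By \eqref{c2}, the $\Pi_n$-integral of the Fej\'er kernel
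\[
\frac1m\sum_{|l|<m}\Big(1-\frac{|l|}m\Big)e^{\ii l(\omega-u)/m}
\]
is bounded uniformly in $u$. Hence $\sup_u\Pi_n([u-1,u+1])\le C$. Condition \eqref{c2} also gives $\int f_n\,d\Pi_n\to f(0)$. Every vague limit $\Pi$ therefore satisfies $\int\check f\,d\Pi=f(0)$ for all $f$. It follows that $\Pi_n\to d\omega/(2\pi)$ vaguely.

\emph{The limit of $D_n$.} For integers $M\ge1$ and $|\lambda|\le\pi$ we have
\[
\frac1M\sum_{l=1}^M(1-\cos l\lambda)\ge c\min(1,M^2\lambda^2).
\]
With $M=\lfloor hm\rfloor$, condition \eqref{c1} yields
\[
\limsup_n\int\min(1,h^2\omega^2)\,dD_n\le Ch^{2\beta}\qquad\text{for every }h>0 .
\]
In particular, for $T\ge1$,
\begin{equation}\label{tails}
\limsup_nD_n(|\omega|>T)\le CT^{-2\beta},\qquad\limsup_n\int_{|\omega|<1/T}\omega^2dD_n\le CT^{2\beta-2}.
\end{equation}
Pass to a subsequence along which $D_n\to D$ and $\Sigma_n\to\Sigma$ vaguely on $\R\setminus\{0\}$. The measure $D$ is symmetric. By \eqref{tails}, for every $h>0$,
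\[
d_n(\lceil mh\rceil)\to d(h):=\int(1-\cos\omega h)\,dD,
\]
and the convergence is bounded on compact sets. By \eqref{c1}, $\liminf_nmQ_{\lceil mh\rceil}\ge2d(h)$. Fatou's lemma and \eqref{cbeta} give
\[
\int|\omega|^{2\beta}dD=2c_\beta\int_0^\infty d(h)h^{-\gamma}dh\le R .
\]

\emph{The limit of $\Sigma_n$.} The Hermitian matrix measure with diagonal $(\Pi_n,D_n)$ and off-diagonal entry $\Sigma_n$ is positive semidefinite, and so is its limit. Hence $\Sigma=a\,d\omega/(2\pi)$ for a function $a$ with $|a|^2d\omega/(2\pi)\le D$. Define $k$ from $a$ as in Definition \ref{defK}. It is real, because $\xi$ and $\zeta$ are real.

Suppose that $f_n(0)=0$ for all $n$. By the Cauchy--Schwarz inequality, \eqref{tails} and the bounds for $f_n$ and $\Pi_n$, the regions $|\omega|<1/T$ and $|\omega|>T$ contribute arbitrarily little to $\int f_n\,d\Sigma_n$ if $T$ is large. Therefore
\begin{equation}\label{klim}
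\frac1m\sum_lf(l/m)k_n(l)=\int f_n\,d\Sigma_n\to\int\check f\,a\,\frac{d\omega}{2\pi}=\int f(h)k(h)\,dh .
\end{equation}
By \eqref{c2}, the negative lags contribute $o(1)$ to the left-hand side.

Apply \eqref{klim} to $f(h)=f_0(h)-f_0(h+1)$ with $f_0\in C_c^\infty(-\infty,0)$. Here $f_n(0)=0$, because $m$ is an integer. We get $\int fk=0$, so $k$ has period $1$ on the negative half line. Being the sum of a function in $L^2$ and a function vanishing at infinity, $k$ is zero there. Thus $y=d-k\in\KK(R)$.

Finally apply \eqref{klim} to $f(h)=w(h)-w(-h)$. This gives $m^{-1}\sum_{l\ge1}w(l/m)k_n(l)\to\int wk$. Together with the convergence of $d_n$, it shows that \eqref{c4} tends to $y(w)$.
\end{proof}

\end{document}
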